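# Submodular Streaming Without Feedback: Tight Approximation and Minimum Memory in Polylogarithmically Many Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function can be approximately maximized under a cardinality constraint $k$ with $O(k)$ memory, or with $O(\log n)$ adaptive rounds of oracle queries. Known one-pass algorithms do not combine these properties. They have dependency chains of length $k$, or they use a buffer of size $B$ and at least $n/B$ rounds.

We show that this trade-off is unnecessary. For every fixed $\varepsilon>0$, we give a one-pass algorithm with the tight approximation factor $1/2-\varepsilon$, memory $O(k)$ and polylogarithmic adaptivity. With memory $O(k\log k\log n)$, the adaptivity drops to $O(\log n)$. This is within a $\log\log n$ factor of the lower bound for algorithms that store the entire input. The same method gives the tight one-pass factor $0.3178-\varepsilon$ for every matroid constraint, with near-linear memory in the rank and polylogarithmic adaptivity. In contrast, we prove that multi-source streams require $\Omega(\min\{k,n/B\})$ synchronizations between the sources.

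## 1 Introduction

Summarizing a video, placing sensors and choosing representative documents all call for a small set of items with little redundancy. Such objectives are modeled by submodular functions. Write $f(A\mid S)=f(A\cup S)-f(S)$ and $S+e=S\cup\{e\}$. A function $f:2^V\to\mathbb R_{\ge0}$ is **submodular** if $f(e\mid A)\ge f(e\mid A')$ whenever $A\subseteq A'$ and $e\notin A'$. It is **monotone** if all these marginal gains are non-negative. For a monotone submodular $f$ on $n$ elements, we want a set that approximates
$$
\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k} f(S).
$$

The greedy algorithm achieves a factor of $1-1/e$ [Nemhauser et al., 1978]. It has two drawbacks on large inputs: it needs all of the data, and each of its $k$ steps waits for the previous one. Streaming algorithms remove the first drawback, and achieve $1/2-\varepsilon$ in one pass with $O(k/\varepsilon)$ memory [Kazemi et al., 2019]. Algorithms of low adaptivity remove the second, and need only $O(\log n)$ rounds of mutually independent queries [Balkanski and Singer, 2018].

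Kazemi et al. [2019] set out to remove both drawbacks at once. We use their definition of adaptivity, which is that of Balkanski and Singer. We read it strictly, so that even the decision to skip a query counts as a dependence.

**Definition 1.** A streaming algorithm may query $f$ only on sets of elements that it currently stores. It is *$r$-adaptive* if its queries are assigned to rounds $1,\dots,r$ with the following property. For every fixing of the random bits and of the sequence of element names, the answers of rounds $1,\dots,i-1$ determine which sets are queried in round $i$, and at which arrivals.

Their algorithm Batch-Sieve-Streaming++ collects $B$ elements, processes them in parallel, and repeats. For fixed $\varepsilon$, it has memory $O(B+k)$ and adaptivity $O((n/B)\log B\log k)$. Without a buffer, threshold algorithms have chains of $k$ dependent queries, since each accepted element changes the test for the next one. For $k=\sqrt n$ and memory near $k$, both approaches need about $\sqrt n$ rounds. This leads to our question:

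*Can one pass give the tight approximation factor, $O(k)$ memory and polylogarithmic adaptivity simultaneously?*

We show that it can. Adaptivity measures the depth of dependence among queries, and Definition 1 allows the rounds to overlap in time. An $r$-adaptive streaming algorithm is a pipeline of $r$ oracle stages, in which no answer is fed back to the same or an earlier stage. It can also catch up on a stored backlog of any length in $r$ parallel oracle steps. The overlap is essential. If each round had to be asked all at once from a memory of size $B$, then finding one valuable element among worthless ones would already take $\Omega(n/B)$ rounds.

Overlap alone does not solve the problem. Suppose that we pipeline the usual filtering procedure, so that each stage samples from the survivors of the earlier stages. An early stage may later select elements that duplicate what a subsequent stage has already selected. The subsequent stage cannot simply drop its elements, because it has used them to justify discarding others. The early stage cannot avoid the duplicates, because that would require feedback. The union of the stages can therefore be far too large for its value.

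Our idea is to replace filtering by a repeated game. We keep $O(\log n)$ candidate sets, called layers. Each arriving element visits the layers in order and treats them as repetitions of one game, in which joining earns its marginal gain minus a threshold. It decides whether to join a layer *before* it sees its gain there, using a no-regret rule trained on the earlier layers. Thus no layer depends on its own answers. Low regret against never joining implies that the selected elements pay for themselves. Low regret against always joining implies that the discarded elements have small gain. Both statements hold on average over the layers, and they are the two facts that a threshold analysis needs.

## 2 Related Work

Badanidiyuru et al. [2014] obtained the factor $1/2-\varepsilon$ in one pass with $O(k\log k/\varepsilon)$ memory, and Kazemi et al. [2019] removed the $\log k$. Feldman et al. [2020] showed that, for large $k$, a factor of $1/2+\varepsilon$ requires $\Omega(\varepsilon n/k^3)$ memory. For a matroid of rank $k$, Feldman et al. [2022] achieved $\rho\approx0.3178$, a constant that Chan et al. [2017] had obtained for partition matroids in an online model. Hajiaghayi et al. [2026] proved that no one-pass algorithm with $k\,\mathrm{polylog}(n)$ bits achieves $\rho+\varepsilon$.

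Balkanski and Singer [2018] proved that a constant factor requires $\Omega(\log n/\log\log n)$ rounds of polynomially many queries. The factor $1-1/e-\varepsilon$ is achievable in $O(\log n)$ rounds [Balkanski et al., 2019; Ene and Nguyen, 2019; Fahrbach et al., 2019]. These algorithms return to the input in every round. The closest work to ours is the buffered algorithm of Kazemi et al. [2019], whose method of discarding low thresholds we also use.

We borrow several other tools. Our learning rule is the Prod rule of Cesa-Bianchi et al. [2007] with an unbalanced prior, as in Sani et al. [2014]. The principle that equilibrium guarantees for submodular games [Vetta, 2002] extend to no-regret play is due to Blum et al. [2008]. For matroids, we use exponentially weighted prices [Feldman et al., 2009], fractional insertions [Feldman et al., 2022], and a pipelined form of sample-and-prune [Kumar et al., 2015]. Our multi-source lower bound repeats a gadget of the kind used against composable core-sets [Indyk et al., 2014; Assadi and Khanna, 2018].

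**Contributions.** For fixed $\varepsilon$, we prove the following.

- Layered-Sieve achieves $1/2-\varepsilon$ in one pass with adaptivity $O(\log n)$ and memory $O(k\log k\log n)$ (Theorem 1).
- Layered-Sieve++ achieves the same factor with memory $O(k)$ and polylogarithmic adaptivity (Theorem 2). Both algorithms query only feasible sets.
- For multi-source streams, every constant-factor algorithm needs $\Omega(\min\{k,n/B\})$ synchronizations (Theorem 3).
- For matroids, the tight factor $\rho-\varepsilon$ is achievable with memory $k\,\mathrm{polylog}(n)$ and polylogarithmic adaptivity (Theorem 4).

## 3 Streaming Submodular Maximization with Low Adaptivity

We assume that $2\le k\le n$, that $n$ or an upper bound on it is known, and that the order of the stream is arbitrary but fixed in advance. Memory counts stored elements and numbers. By subtracting a constant, we may assume $f(\varnothing)=0$. We take $\varepsilon\le1/10$ and prove guarantees with an $O(\varepsilon)$ loss; rescaling $\varepsilon$ gives the stated ones. Table 1 summarizes the results.

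**Table 1.** Cardinality-constrained maximization for fixed $\varepsilon$.

| Algorithm | Ratio | Memory | Adaptivity | Reference |
|---|---|---|---|---|
| Offline parallel | $1-1/e-\varepsilon$ | $\Omega(n)$ | $O(\log n)$ | Fahrbach et al. [2019] |
| Batch-Sieve-Streaming++ | $1/2-\varepsilon$ | $O(B+k)$ | $O(\frac nB\log B\log k)$ | Kazemi et al. [2019] |
| Layered-Sieve | $1/2-\varepsilon$ | $O(k\log k\log n)$ | $O(\log n)$ | Theorem 1 |
| Layered-Sieve++ | $1/2-\varepsilon$ | $O(k)$ | $O(\log^2k\log^4n)$ | Theorem 2 |

### 3.1 The Layered-Sieve Algorithm

We begin with the learning rule. Regret against never joining is summed over all $n$ elements, so it must be tiny. Regret against always joining is summed only over an optimal solution, so it can be much larger.

**Lemma 1.** *Let $0<\eta\le1/2$, $T=\lceil3\eta^{-2}\ln n\rceil$ and $g_1,\dots,g_T\ge-1$. Define $R_1=n^{-2}$, $R_{j+1}=R_j(1+\eta g_j)$ and $p_j=R_j/(1+R_j)$. Then*
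$$
\text{(a)}\quad\frac1T\sum_jp_jg_j\ge-\frac{\eta}{n^2},
\qquad\qquad
\text{(b)}\quad\frac1T\sum_j\frac{(1-p_j)g_j}{1+\eta g_j}\le\eta .
$$

*Proof.* We have $(1+R_{j+1})/(1+R_j)=1+\eta p_jg_j$. Hence $\eta\sum_jp_jg_j\ge\ln\frac{1+R_{T+1}}{1+R_1}\ge-n^{-2}$, and (a) follows from $\eta^2T\ge1$. Next, $\ln x\ge1-1/x$ gives
$$
\ln\frac{p_{j+1}}{p_j}=\ln\frac{1+\eta g_j}{1+\eta p_jg_j}\ge\frac{\eta(1-p_j)g_j}{1+\eta g_j}.
$$
The left sides sum to at most $\ln(1/p_1)\le3\ln n$, which proves (b). ∎

In this section $\eta=\varepsilon$, and $T$ is as in Lemma 1. Algorithm 1 describes the game for a base set $S$, a threshold $\tau$ and an integer layer capacity $c$ with $1\le c\le\varepsilon^3k$.

> **Algorithm 1: Game$(S,\tau)$**
>
> Start with empty layers $A^1,\dots,A^T$. For each arriving element $e$, set $R\gets n^{-2}$. Then, for $j=1,\dots,T$, if $|A^j|<c$:
>
> 1. Query $f(S\cup A^j)$ and $f(S\cup A^j+e)$. Let $w_j(e)=f(e\mid S\cup A^j)$.
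> 2. Using a fresh coin, add $e$ to $A^j$ with probability $p_j(e)=R/(1+R)$.
> 3. Set $g_j(e)=w_j(e)/\tau-1$ and $R\gets R\,(1+\varepsilon g_j(e))$.

For a full layer we put $g_j(e)=0$, so Lemma 1 applies to every element. The game has two basic properties.

- **(G1)** The contents of layer $j$ depend only on the coins and on the answers in layers $1,\dots,j-1$. The game is therefore $T$-adaptive, however long it runs.
- **(G2)** None of the numbers $w_j(e)$, $g_j(e)$, $p_j(e)$ depends on the coins of $e$.

The game gives guarantees only for an average layer, whereas the cardinality constraint must always hold. We therefore build the solution from many small pieces, each a random layer of a new game. Put
$$
\Lambda=\frac{\tau c}{\varepsilon}\le\varepsilon^2k\tau,\qquad P=\Big\lceil\frac{2k}{\varepsilon^2c}\Big\rceil .
$$

> **Algorithm 2: Sieve$(\tau)$**
>
> Set $S_0=\varnothing$. For phases $i=1,2,\dots$:
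>
> 1. Start Game$(S_{i-1},\tau)$ with the next arrival.
> 2. End the phase at the first element $e$ for which one of the following holds, checked in this order.
>    - *Rich:* a query for $e$ shows $f(A^j+e\mid S_{i-1})\ge\Lambda$. Let $Q_i=A^j+e$ for the first such $j$.
>    - *Crowded:* after the coins of $e$, $\sum_j|A^j|\ge\varepsilon cT$. Let $Q_i=\varnothing$.
>    - The stream ends. Let $Q_i=\varnothing$.
> 3. The *players* of the phase are the elements that arrived during it, except for the last one if the phase is rich. Draw $J$ uniformly from $\{1,\dots,T\}$, and let $K_i$ be the set of players in $A^J$.
> 4. Set $S_i=S_{i-1}\cup K_i\cup Q_i$ and query $f(S_i)$.
> 5. If $f(S_i)\ge k\tau$, or $|S_i|>k-2c$, or $i=P$, *close* the sieve: it starts no further phase.

A game keeps running after its phase has ended. Its later answers are not used, but stopping it would make its first layer depend on its last.

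If our choice of $c$ rounds down to zero, we use the *sequential sieve* instead. Its phase $i\le k$ queries $f(S_{i-1}+e)$ for every subsequent arrival $e$, and sets $S_i=S_{i-1}+e$ for the first $e$ of gain at least $\tau$. This is the usual threshold algorithm, scheduled in $k$ rounds.

**Layered-Sieve** queries each arriving singleton and maintains the largest singleton value $\Delta$. It keeps one sieve, with $c=\lfloor\varepsilon^3k\rfloor$, for each power $\tau$ of $1+\varepsilon$ in $[\Delta/(2k),\Delta]$. Sieves are created and deleted before the current element is passed to them. At most $L=\lfloor\log_{1+\varepsilon}(2k)\rfloor+1$ of them exist at any time. The output is the best of their final sets.

**Theorem 1.** *Layered-Sieve makes one pass, queries only sets of size at most $k$, and returns a feasible set $S$. Moreover, (i) $\mathbb E f(S)\ge(1/2-\varepsilon)\mathrm{OPT}$, (ii) its memory is $O(k\log k\log n/\varepsilon^5)$, (iii) its adaptivity is $O(\log n/\varepsilon^7)$, and (iv) it makes $O(\log k\log n/\varepsilon^8)$ queries per element. Bounds (ii)–(iv) hold for every outcome of the coins.*

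*Proof.* A phase starts with at most $k-2c$ elements and adds at most $2c$. So all queried sets and all sets $S_i$ are feasible.

**Approximation guarantee.** Assume $\mathrm{OPT}>0$, and let $\tau$ be the power of $1+\varepsilon$ with
$$
\frac{\mathrm{OPT}}{2k}\le\tau<(1+\varepsilon)\frac{\mathrm{OPT}}{2k}.\tag{1}
$$
The final $\Delta$ satisfies $\Delta\le\mathrm{OPT}\le k\Delta$, so this sieve is created and never deleted. Every element that precedes its creation has singleton value less than $\tau$. Let $S$ be its final set, and let $O$ be an optimal solution.

A sequential sieve either reaches value $k\tau$ or leaves every element with gain less than $\tau$. In that case $f(S)\ge\min\{k\tau,\mathrm{OPT}-k\tau\}$, and we are done. For $c\ge1$ we use two lemmas, proved in Appendix A. Put $S_i=S_{i-1}$ for phases that do not take place.

**Lemma 2.** *There is a martingale $0=M_0,M_1,\dots,M_P$ with $\mathbb EM_P^2\le3\Lambda k\tau$ such that, for every $i$,*
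$$f(S_i)\ge(1-\varepsilon)\big(\tau|S_i|-\tau+M_i\big).$$

**Lemma 3.** *There is a random variable $Z$ with $\mathbb E|Z|\le\sqrt{\Lambda\,\mathrm{OPT}}+\sqrt{2\Lambda k\tau}$ such that, whenever the sieve does not close,*
$$f(O\mid S)\le(1+\varepsilon)k\tau+3\varepsilon\,\mathrm{OPT}+Z.$$

We first show that the sieve rarely reaches phase $P$. Each rich phase gains at least $\Lambda$, so there are at most $\varepsilon k/c+1$ rich phases. In a crowded phase, the mean of $|K_i|$ over $J$ is at least $\varepsilon c$. Since $\sum_i|K_i|\le k$, the expected number of crowded phases is at most $k/(\varepsilon c)$. Reaching phase $P$ requires at least $k/(\varepsilon^2c)$ crowded phases. By Markov's inequality, this has probability at most $\varepsilon$.

In every other outcome, one of three cases holds.

- The sieve closes with $f(S)\ge k\tau\ge\mathrm{OPT}/2$.
- It closes with $|S|>k-2c$. Lemma 2 gives $f(S)\ge(1-\varepsilon)(k-2c)\tau-|M_P|$.
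- It does not close. Lemma 3 gives $f(S)\ge\mathrm{OPT}-f(O\mid S)\ge(1/2-5\varepsilon)\mathrm{OPT}-|Z|$.

In all three, $f(S)\ge(1/2-5\varepsilon)\mathrm{OPT}-|M_P|-|Z|$. Since $k\tau\le\mathrm{OPT}$ and $\Lambda\le\varepsilon^2\mathrm{OPT}$, we have $\mathbb E|M_P|+\mathbb E|Z|\le5\varepsilon\,\mathrm{OPT}$. Therefore $\mathbb Ef(S)\ge(1/2-11\varepsilon)\mathrm{OPT}$. This argument holds for every $1\le c\le\varepsilon^3k$.

**Adaptive complexity.** The singleton queries form the first round, and determine when each sieve is created and deleted. The sieves share the remaining rounds. The earlier phases of a sieve determine whether its phase $i$ takes place, when it starts, and its base set. By (G1), the game then takes $T$ rounds. Its answers, together with the random bits, determine the end of the phase and the set $S_i$, whose evaluation takes one more round. The total is $1+P(T+1)=O(\log n/\varepsilon^7)$. If $c=0$, it is $1+k=O(\varepsilon^{-3})$.

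**Memory and query complexity.** There are at most $LP$ games. Each stores at most $Tc$ elements and makes at most $2T$ queries per arrival. The base sets of a sieve are nested and take $O(k)$ space together. This gives (ii) and (iv). The sequential sieves also satisfy these bounds. ∎

### 3.2 The Layered-Sieve++ Algorithm

Layered-Sieve spends memory on finished games and on thresholds that have become too small. Erasing either is an adaptive decision. We show that these decisions can be arranged in polylogarithmic depth.

Let $h=\lceil\log_2n\rceil+1$, and write $S_\tau$ for the current solution of sieve $\tau$. **Layered-Sieve++** uses the smaller capacity $c=\lfloor\varepsilon^3k/(LTh)\rfloor$ and adds three rules.

1. *Inspection.* Each game is inspected after its first $1,2,4,8,\dots$ arrivals. It is erased at the first inspection at which its phase is over.
2. *Safety.* If a phase gives $f(S_i)<\frac\tau2(|S_i|-k/L)$, the sieve closes and keeps $S_{i-1}$.
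3. *Pruning.* After each arrival, sieve $\tau$ is deleted if $f(S_{\tau'})>2k\tau$ for some sieve $\tau'>\tau$.

If $c=0$, we use sequential sieves and only the pruning rule. Pruning consults only larger thresholds, which keeps the dependence between sieves acyclic.

**Theorem 2.** *Layered-Sieve++ makes one pass, queries only sets of size at most $k$, and returns a feasible set $S$. Moreover, (i) $\mathbb Ef(S)\ge(1/2-\varepsilon)\mathrm{OPT}$, (ii) its memory is $O(k/\varepsilon)$, (iii) its adaptivity is $O(\log^2k\log^4n/\varepsilon^{11})$, and (iv) it makes $\mathrm{poly}(\log n,1/\varepsilon)$ queries per element. Bounds (ii)–(iv) hold for every outcome of the coins.*

*Proof.* **Approximation guarantee.** Inspection does not affect the sets $S_i$, and pruning never deletes the sieve in (1). It remains to bound the probability that the safety rule applies to this sieve when $c\ge1$.

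Run the sieve without that rule, using the same coins, and suppose that some $S_i$ meets its condition. Then $|S_i|>k/L$, and Lemma 2 gives $\tau|S_i|-\tau+M_i<\tau(|S_i|-k/L)$. As $k\ge2L$, this implies $M_i<-k\tau/(2L)$. By Kolmogorov's maximal inequality for martingales, the probability is at most
$$
\frac{12\Lambda L^2}{k\tau}=\frac{12cL^2}{\varepsilon k}\le12\varepsilon^2,
$$
where we used $L\le T$. Thus we lose at most $12\varepsilon^2\mathrm{OPT}$ relative to the analysis of Theorem 1.

**Memory complexity.** Consider a game whose phase consists of arrivals $s+1,\dots,s'$. Call $t-s$ its age at time $t$. If the game still exists at arrival $t>s'$, then $t-s<2(s'-s)$, which means $t-s'<(t-s)/2$. Every later game of the same sieve therefore has less than half its age. Ages lie between $1$ and $n$, so a sieve has at most $h$ games at a time. All games together take $O(LhTc)=O(k)$ space.

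After pruning, let $\tau_0$ be the smallest remaining threshold. Every $\tau>\tau_0$ has $f(S_\tau)\le2k\tau_0$. The safety rule gives
$$
|S_\tau|\le\frac{2f(S_\tau)}\tau+\frac kL\le\frac{4k\tau_0}{\tau}+\frac kL,
$$
and sequential sieves satisfy this automatically. Summing the geometric series and adding $|S_{\tau_0}|\le k$, we get $\sum_\tau|S_\tau|\le(4/\varepsilon+2)k$. One arrival adds only $O(k+L)=O(k/\varepsilon)$ entries before the next pruning.

**Adaptive complexity.** First consider one sieve without pruning. The inspections divide the arrivals of a game into blocks $a=0,\dots,h-1$. Assign the queries of layer $j$ in block $a$ to round $aT+j$ of the phase. The answers in earlier blocks determine whether block $a$ takes place, and (G1) then determines its queries layer by layer. So the sieve has at most $D=P(hT+1)$ *local* rounds. A sequential sieve has $D=k$.

Let $b_t(\tau)\le L-1$ be the number of powers of $1+\varepsilon$ in $(\tau,\Delta]$ at time $t$. It is determined by the singleton queries and does not decrease with $t$. A query that sieve $\tau$ asks at time $t$ in local round $d$ is assigned to the global round
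$$1+b_t(\tau)D+d.$$
Apart from singletons, the existence and content of this query depend on two kinds of queries. The first are queries of the same sieve at times $t'\le t$ in smaller local rounds. The second are queries of sieves $\tau'>\tau$ at times $t'<t$. Both have smaller global rounds, because $b_{t'}(\tau)\le b_t(\tau)$ and $b_{t'}(\tau')<b_t(\tau)$.

The adaptivity is thus at most $1+LD$. If $c\ge1$, then $P=O(LTh/\varepsilon^5)$, and $LD=O(L^2T^2h^2/\varepsilon^5)$ gives (iii). If $c=0$, then $D=k<LTh/\varepsilon^3$, which is smaller.

**Query complexity.** An arrival causes $O(LhT)$ queries if $c\ge1$. If $c=0$, it causes $O(Lk)=O(L^2Th/\varepsilon^3)$ queries. ∎

## 4 Multi-Source Data Streams

Kazemi et al. [2019] also consider several simultaneous streams with a shared memory. Their algorithm synchronizes the sources whenever a buffer fills, which happens $O(n/B)$ times. Given Section 3, one might hope that polylogarithmically many synchronizations suffice. We show that they do not.

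In the model, each of $m$ sources receives one element per step and stores at most $B$ elements. A source may query any set of its own and shared elements, with unlimited adaptivity. After any step, any source may call a *synchronization*, in which the sources exchange everything they store and may add it to an unbounded shared memory. There is no other communication. The output is chosen among stored elements in a final synchronization.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $m=\lceil16/\alpha\rceil^2$. Every randomized algorithm for $m$ sources with expected approximation factor $\alpha$ makes $\Omega_\alpha(\min\{k,n/B\})$ synchronizations in expectation on some instance with $n$ elements.*

*Proof.* Let $\delta=1/\sqrt m$ and $D=\lfloor n/k\rfloor$. A *gadget* gives $D$ elements to each source. One of these, chosen uniformly and independently, is *special*. A set with $a_i$ ordinary elements and $x_i\in\{0,1\}$ special elements from source $i$ has value
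$$
(1-\delta)\Big(1-(1-\delta)^{\sum_ia_i}\Big)+\delta\sum_{i=1}^m\Big(1-(1-x_i)(1-\delta)^{a_i}\Big).
$$
This is a weighted coverage function, and it is at most $1+\delta^2\sum_ia_i+\delta\sum_ix_i$. Any $a$ elements from a single source have value $1-(1-\delta)^a$, whether or not they include the special one.

Let $g=\lfloor\min\{k/m,\ \alpha n/(16mB)\}\rfloor$. If $g=0$, the final synchronization proves the claim. Otherwise the stream has $g$ consecutive epochs, each containing $b=\lfloor k/(gm)\rfloor$ gadgets, followed by worthless elements. The objective is the sum over all gadgets. There are between $k/2$ and $k$ special elements, so $\mathrm{OPT}\ge k\delta/2$.

Fix an epoch, and condition on the random bits and on the earlier epochs. Run the epoch with all calls for synchronization ignored. No answer then depends on which of its elements are special. So at its end the sources hold at most $mB/D$ of its special elements in expectation. This run equals the real one whenever the real one does not synchronize during the epoch. If it does synchronize, it retains at most $bm\le k/g$ special elements of the epoch.

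Let $s$ be the expected number of synchronizations. The expected value of the output is at most
$$
gb+k\delta^2+\delta\Big(\frac{gmB}D+\frac{sk}g\Big).
$$
Divide by $k\delta/2$, and use $gb\le k\delta^2$ and $D\ge n/(2k)$. We get
$$\alpha\le4\delta+\frac{4gmB}n+\frac{2s}g\le\frac\alpha2+\frac{2s}g.$$
Hence $s\ge\alpha g/4$. ∎

In particular, for $n\le kB$ and a sufficiently large constant number of sources, Batch-Sieve-Streaming++ empties its buffers an optimal number of times, up to a constant.

## 5 Implications for Matroid Constraints

We now require the output to be independent in a matroid of rank $k$, and $\mathrm{OPT}$ refers to this constraint. Adaptivity counts value queries only. Independence tests on stored elements are unrestricted, and value queries may involve dependent sets. Let $\beta\approx1.146$ be the positive root of $e^\beta=\beta+2$, and let $\rho=(1-e^{-\beta})/(1+\beta)\approx0.3178$.

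**Theorem 4.** *For every matroid of rank $k$, there is a one-pass algorithm that returns an independent set $S$ such that (i) $\mathbb Ef(S)\ge(\rho-\varepsilon)\mathrm{OPT}$, (ii) its memory is $k\cdot\mathrm{poly}(\log n,1/\varepsilon)$, and (iii) its adaptivity is $\mathrm{poly}(\log n,1/\varepsilon)$. It makes $\mathrm{poly}(k,\log n,1/\varepsilon)$ value queries per element.*

*Proof.* We play the game of Section 3, replacing the threshold by a price that each layer computes from its own answers. The price affects only the following layers, so (G1) still holds.

**Preliminaries.** Discard loops. Let $\mathcal P$ be the matroid polytope. Let $F(x)$ be the expected value of a set that contains each $e$ independently with probability $x_e$. The derivatives $\partial_eF$ are non-negative and non-increasing in $x$. Let $x_{<e}$ be the restriction of $x$ to the elements that arrive before $e$. Multilinearity gives
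$$F(x)=\sum_ex_e\,\partial_eF(x_{<e}).\tag{2}$$
Every $y\in\mathcal P$ can be rounded, without value queries, to an independent subset of its support of expected value at least $F(y)$ [Călinescu et al., 2011].

We run one instance for each power of two $v\in[\Delta,k\Delta/\varepsilon]$ and return the best result. We analyze the instance with $\mathrm{OPT}\le v<2\,\mathrm{OPT}$, and put $\phi=\varepsilon v/k$. Elements that precede its creation have singleton value less than $\phi$. So the best independent set $O$ among the remaining elements has $f(O)\ge\mathrm{OPT}-\varepsilon v$.

An *estimate* of a derivative $d$ is a number in $[\max\{0,d-\phi/2\},d]$. All marginal gains lie in $[0,v]$. By Hoeffding's inequality, one round of $O((k/\varepsilon)^2\log(n/\varepsilon))$ samples per derivative makes all our estimates valid with probability at least $1-\varepsilon$. We analyze the process in which each invalid estimate is replaced by the nearest valid one. This changes the expected value by at most $\varepsilon\,\mathrm{OPT}$.

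Each element needs a bound on its payoffs before it plays. The following lemma, proved in Appendix B, supplies one. Let $\ell=\lceil\log_2(k/\varepsilon)\rceil$ and $\kappa=5(\ell h)^2/\varepsilon$, where $h=\lceil\log_2n\rceil+1$.

**Lemma 4.** *With memory $O(\ell hk)$ and $h+1$ rounds, one can assign numbers $z_e\ge0$ and $\sigma_e\in[\phi,2v]$ to each element on arrival so that $z\in\varepsilon\mathcal P$, $\ \partial_eF(z_{<e})\le\sigma_e$, and $\mathbb E\sum_{o\in O}\sigma_o\le\kappa v$.*

**Prices.** Let $m=\lceil1/\varepsilon\rceil$. Replace each element by $m$ consecutive copies, which are parallel in the matroid and have mass $\mu=(1-\varepsilon)/m$ each. A layer is a set $A$ of copies with non-negative weights. Let $\mathrm{rk}_s$ be the rank function of the $s$-fold union of the matroid, with $\mathrm{rk}_0=0$. Let $A_{\ge t}$ be the set of copies of weight at least $t$. The largest weight of a union of $s$ independent subsets of $A$ is
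$$r_s=\int_0^\infty\mathrm{rk}_s(A_{\ge t})\,dt .$$
For an arriving copy $u$, let $\pi_s(u)$ be the largest $t$ for which the current $A_{\ge t}$ spans $u$ in the $s$-fold union, or $0$ if there is none. We need two facts.

- **(P1)** Inserting $u$ with weight $w$ increases $r_s$ by $(w-\pi_s(u))^+$. This is immediate from the integral.
- **(P2)** If $I$ is an independent set of copies that were not inserted, then $\sum_{u\in I}\pi_s(u)\le r_s-r_{s-1}$ for the final layer.

To prove (P2), let $I_t$ be the part of $I$ spanned by the final $A_{\ge t}$ in the $s$-fold union. Then
$$\mathrm{rk}_s(A_{\ge t})=\mathrm{rk}_s(A_{\ge t}\cup I_t)\ge\mathrm{rk}_{s-1}(A_{\ge t})+|I_t|.$$
For $t>0$, the set $I_t$ contains every $u\in I$ with $\pi_s(u)\ge t$. Integrating over $t$ gives the claim.

Let $a_s=a_1(1+\beta/m)^{s-1}$, where $a_1$ is chosen so that $\sum_{s=1}^ma_s=1+1/\beta$. Summing the series shows that
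$$
\lambda:=ma_{m+1}=\frac{1+\beta}{1-(1+\beta/m)^{-m}}=\frac1\rho+O(\varepsilon).
$$
The *price* of $u$ is $\theta_u=\sum_{s=1}^ma_s\pi_s(u)$.

**The algorithm.** Use Lemma 1 with $\eta=\varepsilon/\kappa$, and play a single game with $T$ layers of capacity $\lceil k/(\varepsilon\mu)\rceil$. The vector $x$ of a layer is $z$ plus the mass of its copies, so its coordinates lie in $[0,1]$. In each layer, the copies $u$ of $e$ receive a common weight $w_u$, which is an estimate of $\partial_eF(x_{<e})$. Since $x\ge z$, we have $w_u\le\sigma_e$.

If the layer is not full, $u$ joins it with the probability given by its own learning rule. Its payoff is
$$
G_u=\max\{w_u-\theta_u,\,-\sigma_e\}-\phi ,
$$
and it updates its rule with $g=G_u/(2\sigma_e)\in[-1,1]$. At a full layer the payoff is $0$.

At the end, choose a uniformly random layer and a heaviest union of $m$ independent subsets of it. Let $y$ be $z$ plus the mass of this union. Then $y\in\mathcal P$, and we round it.

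**Memory and adaptive complexity.** The contents and the vector of a layer depend only on the coins, on the output of Lemma 4, and on the answers in earlier layers. Including the singleton queries and the final comparison, there are $h+T+3$ rounds. Each of the $O(\ell)$ instances uses memory $O(\ell hk+Tk/\varepsilon^2)$. As $T=O(\kappa^2\log n/\varepsilon^2)$, this proves (ii), (iii) and the query bound.

**Approximation guarantee.** Fix a layer with final contents $A$ and vectors $x$ and $y$. Let $U$ be the set of copies of elements of $O$ that found the layer not full and did not join it. Put $\zeta=\sum_ez_e\partial_eF(x_{<e})$. Since $y\le x$, identity (2) gives
$$
F(y)\ge\zeta+\mu r_m,\qquad F(x)\le\zeta+\mu w(A)+\mu\phi|A|/2 .
$$
We claim that
$$
(1-\varepsilon)f(O)\le\zeta+\mu\big(w(A)+\phi|A|\big)+\mu w(U)+k\phi/2.\tag{3}
$$
If the layer is full, this holds because $\mu\phi|A|\ge v$. Otherwise every copy of every element of $O$ lies in $A\cup U$, and
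$$
(1-\varepsilon)f(O)\le F\big(x\vee(1-\varepsilon)\mathbf 1_O\big)\le F(x)+\mu\sum_{u\in U}(w_u+\phi/2).
$$
As $\mu|U|\le k$, inequality (3) follows.

Next, every $u\in A$ satisfies
$$w_u+\beta(G_u+\phi)\le\beta\sum_sa_s\big(w_u-\pi_s(u)\big)^+.$$
Indeed, if $G_u+\phi=w_u-\theta_u$, the left side equals $\beta\sum_sa_s(w_u-\pi_s(u))$. If $G_u+\phi=-\sigma_e$, it is at most $0$. Summing over $A$ with (P1), and using $\beta\ge1$, we get
$$w(A)+\phi|A|\le\beta\sum_sa_sr_s-\beta G(A).$$
For $u\in U$ we have $w_u\le\theta_u+G_u+\phi$. The set $U$ splits into $m$ independent sets, so (P2) gives
$$w(U)\le m\sum_sa_s(r_s-r_{s-1})+G(U)+\phi|U|.$$
Since $(m+\beta)a_s=ma_{s+1}$, the two sums over $s$ together telescope to $\lambda r_m$. Substituting into (3), we obtain
$$
(1-\varepsilon)f(O)\le\lambda F(y)+2\varepsilon v+\mu G(U)-\beta\mu G(A).\tag{4}
$$

Now average (4) over the layers and take expectations. The payoffs and probabilities of a copy do not depend on its own coins, so we may replace its decisions by their probabilities. For $|g|\le1$ we have $g\le g/(1+\eta g)+2\eta$. Lemma 1(b) therefore bounds the expected average of $\mu G(U)$ by
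$$\mu m\cdot6\eta\,\mathbb E\sum_{o\in O}\sigma_o\le6\varepsilon v.$$
Lemma 1(a) bounds the expected average of $-\beta\mu G(A)$ by $\beta\mu\cdot mn\cdot4v\eta/n^2\le\varepsilon v$. Hence $\lambda\,\mathbb EF(y)\ge(1-\varepsilon)f(O)-9\varepsilon v=(1-O(\varepsilon))\mathrm{OPT}$. ∎

## 6 Conclusion

Small memory does not force long chains of dependent queries in submodular maximization. For both cardinality and matroid constraints, the best one-pass approximation factor is achievable with polylogarithmic adaptivity. For a cardinality constraint, this is possible with the same $O(k/\varepsilon)$ memory as Sieve-Streaming++. The number of synchronizations between separate sources admits no such reduction.

We have not optimized the powers of $1/\varepsilon$ and $\log n$, and they are too large for direct practical use. It remains open whether $O(k)$ memory and $O(\log n)$ adaptivity can be achieved together.

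## A Proofs of Lemmas 2 and 3

In this appendix, the layers of a phase are restricted to its players. By (G2), whether an element is a player is decided before its coins are tossed. All quantities of a phase that does not take place are zero.

Let $b_i=f(K_i\mid S_{i-1})$. No player meets the rich condition, so $b_i\le\Lambda$, and $w_j(e)\le\Lambda$ for every player $e$. The last phase starts with value less than $k\tau$, so
$$\sum_ib_i\le k\tau+\Lambda\le2k\tau.\tag{5}$$

*Proof of Lemma 2.* Let $X_i=b_i-\tau|K_i|$, and let $\mathcal F_i$ be the history of the first $i$ phases. Telescoping within a layer gives
$$f(A^j\mid S_{i-1})-\tau|A^j|=\tau\sum_{e\in A^j}g_j(e).$$
By (G2), the uniform choice of $J$ and Lemma 1(a),
$$
\mathbb E[X_i\mid\mathcal F_{i-1}]=\tau\,\mathbb E\Big[\sum_{\text{players }e}\frac1T\sum_jp_j(e)g_j(e)\ \Big|\ \mathcal F_{i-1}\Big]\ge-\frac\tau n .
$$
Define $M_i=\sum_{i'\le i}\big(X_{i'}-\mathbb E[X_{i'}\mid\mathcal F_{i'-1}]\big)$. At most $n$ phases take place, so $\sum_{i'\le i}X_{i'}\ge M_i-\tau$.

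Both $b_i$ and $\tau|K_i|$ lie in $[0,\Lambda]$, so $X_i^2\le\Lambda(b_i+\tau|K_i|)$. By (5) and $\sum_i|K_i|\le k$, we get $\mathbb EM_P^2\le\mathbb E\sum_iX_i^2\le3\Lambda k\tau$.

Finally, every phase satisfies
$$f(S_i)-f(S_{i-1})\ge(1-\varepsilon)b_i+\tau|Q_i|.$$
This is clear if $Q_i=\varnothing$. In a rich phase, the left side is at least $\Lambda=(1-\varepsilon)\Lambda+\tau c$, while $b_i\le\Lambda$ and $|Q_i|\le c$. The right side is at least $(1-\varepsilon)\big(X_i+\tau|S_i\setminus S_{i-1}|\big)$. Summing over the phases proves the lemma. ∎

*Proof of Lemma 3.* Order $O$ arbitrarily, and let $O_{<o}$ be the set of its elements that precede $o$. Put
$$d_o(X)=f(o\mid X\cup O_{<o}),\qquad \nu_o=d_o(\varnothing).$$
Then $\sum_od_o(X)=f(O\mid X)$ and $\sum_o\nu_o=\mathrm{OPT}$. Also, $d_o(X)$ is non-increasing in $X$ and vanishes if $o\in X$.

**The coins of the players.** Suppose that $o\in O$ is a player of phase $i$. If layer $j$ is full when $o$ arrives, let $W_{o,j}=\nu_o$. Otherwise let $W_{o,j}=\mathbf 1[o\notin A^j]\min\{\nu_o,w_j(o)\}$. In both cases, $d_o(S_{i-1}\cup A^j)\le W_{o,j}$ at the end of the phase. Let $W_o=\frac1T\sum_jW_{o,j}$.

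For $w,\nu\ge0$ and $g=w/\tau-1$, we have
$$
\min\{\nu,w\}\le(\tau+\varepsilon\nu)\frac{w}{\tau+\varepsilon w}\le(\tau+\varepsilon\nu)\Big(1+\frac{(1-\varepsilon)g}{1+\varepsilon g}\Big).
$$
The first inequality follows by considering $w\le\nu$ and $w\ge\nu$ separately. The second holds because the last bracket equals $w/((1-\varepsilon)\tau+\varepsilon w)$.

Fewer than $\varepsilon T$ layers are full when $o$ arrives, since the phase is not yet crowded. Let $\overline W_o$ be the mean of $W_o$ over the coins of $o$, given the past. Lemma 1(b) gives
$$
\overline W_o\le\varepsilon\nu_o+(1+\varepsilon)(\tau+\varepsilon\nu_o)\le(1+\varepsilon)\tau+3\varepsilon\nu_o.\tag{6}
$$
Let $Z'$ be the sum of $W_o-\overline W_o$ over all players in $O$. In arrival order, these terms are martingale differences. The conditional variance of each is at most $\max_j\min\{\nu_o,w_j(o)\}^2\le\Lambda\nu_o$, where $j$ ranges over the layers that are not full. Hence $\mathbb E(Z')^2\le\Lambda\,\mathrm{OPT}$.

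**The choice of the layer.** Let $O_i$ be the set of players of phase $i$ that lie in $O$, and let $Y_i=\sum_{o\in O_i}d_o(S_{i-1}\cup K_i)$. Let $\overline Y_i$ be the mean of $Y_i$ over $J$, given everything before that draw. Then $\overline Y_i\le\sum_{o\in O_i}W_o$. Moreover,
$$
0\le\sum_{o\in O_i}d_o(S_{i-1})-Y_i\le f(O\mid S_{i-1})-f(O\mid S_{i-1}\cup K_i)\le b_i .
$$
The middle inequality extends a sum of non-negative differences from $O_i$ to all of $O$. The quantity $\sum_{o\in O_i}d_o(S_{i-1})$ does not depend on $J$. So the conditional variance of $Y_i$ is at most the conditional mean of $b_i^2\le\Lambda b_i$. By (5), the martingale sum $Z''=\sum_i(Y_i-\overline Y_i)$ has $\mathbb E(Z'')^2\le2\Lambda k\tau$.

**Combining the bounds.** Suppose that the sieve does not close. An element $o\in O$ that is not a player either ends a rich phase or precedes the creation of the sieve. In the first case $d_o(S)=0$, and in the second $d_o(S)<\tau$. The players satisfy
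$$
\sum_{\text{players }o}d_o(S)\le\sum_iY_i\le\sum_{\text{players }o}\overline W_o+Z'+Z''.
$$
Together with (6), this proves the lemma for $Z=Z'+Z''$. ∎

## B Proof of Lemma 4

Let $\gamma=\varepsilon/(\ell h)$. For each scale $\tau\in\{\phi,2\phi,\dots,2^{\ell-1}\phi\}$, keep independent sets $I_{\tau,1},\dots,I_{\tau,h}$, initially empty. At each scale, an arriving element $e$ visits the levels $a=1,\dots,h$ as follows.

1. If $I_{\tau,a}$ spans $e$, it stops.
2. Otherwise, estimate $\partial_eF(\gamma\mathbf 1_{I_{\tau,a}})$. Then add $e$ to $I_{\tau,a}$ with probability $q_a=2^{a-h}$, regardless of the estimate.
3. If the estimate is at least $\tau$, the element *passes* level $a$ and continues. Otherwise it stops.

Set $z=\gamma\sum_{\tau,a}\mathbf 1_{I_{\tau,a}}$, which lies in $\varepsilon\mathcal P$. Let $\sigma_e$ be $\phi$ plus an estimate of $\partial_eF(z_{<e})$. The set at level $a$ depends only on the coins, on independence tests, and on the answers at lower levels. So the procedure takes $h+1$ rounds, and only the bound on $\sum_o\sigma_o$ remains to be proved.

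Fix $\tau$, and let $N_a$ be the number of elements that pass level $a$. Each element that both passes and is added increases $F(\gamma\mathbf 1_{I_{\tau,a}})$ by at least $\gamma\tau$. This value never exceeds $f(I_{\tau,a})\le v$. Whether an element passes does not depend on its coin at that level, so $q_a\,\mathbb EN_a\le v/(\gamma\tau)$. It follows that
$$
\mathbb E|I_{\tau,a+1}|\le q_{a+1}\,\mathbb EN_a\le\frac{2v}{\gamma\tau}.
$$
The same bound holds at the first level, since $\mathbb E|I_{\tau,1}|\le nq_1\le1$.

Let $\xi_o=\partial_oF(z_{<o})$. If $\xi_o\ge2\tau$, then every estimate for $o$ at scale $\tau$ is at least $\tau$. Since $q_h=1$, the element $o$ ends up spanned by some $I_{\tau,a}$. The set $O$ is independent, so at most $\sum_a|I_{\tau,a}|$ of its elements have this property. Finally, $\xi_o\le v\le2^\ell\phi$ implies $\xi_o\le2\phi+\sum_\tau2\tau\,\mathbf 1[\xi_o\ge2\tau]$. Therefore
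$$
\mathbb E\sum_{o\in O}\sigma_o\le3k\phi+\sum_\tau2\tau\cdot\frac{2hv}{\gamma\tau}=3\varepsilon v+\frac{4(\ell h)^2}{\varepsilon}\,v\le\kappa v .\qquad∎
$$
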